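\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{A short proof of synchrony for delayed pulse coupled oscillators\\ with slow frequency adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Nishimura's theorem that delayed pulse coupled oscillators which slowly adjust their frequencies synchronize on any connected undirected network. As in the original, the system starts in the finite cascading region, and synchrony becomes exact in the limit of slow adjustment. We state the conditions that the theorem implicitly needs: bounds on the quiescent period and the excitation threshold, and a bounded, nondegenerate frequency response. One elementary averaging estimate, applied twice, replaces the analysis of oscillator pairs, firing trees and phase-locked states. The proof works directly at small positive adjustment rates, and the same estimate recovers phase locking at fixed frequencies.
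\end{abstract}

\maketitle

Pulse coupled oscillators (PCOs) explain how units that exchange only brief signals can come to keep a common rhythm \cite{MS}, and they have been adapted to set the clocks of wireless sensor networks \cite{HS}. In that application signals are delayed, the network is irregular, and no two clocks run at the same rate. Combining inhibition with excitation overcomes the first two obstacles \cite{NF,KKBT}. The third calls for oscillators that also change their frequencies \cite{N,YI}.

Nishimura \cite{N} treated all three together, concluding that a large invariant set of states, the finite cascading region, is attracted to exact synchrony in the limit of slow frequency adjustment. His argument, the only one we know of, first freezes the frequencies. It solves a forced oscillator and an isolated pair, splits each round of firing into trees rooted at pairs, orders the pairs by their periods, and builds the phase-locked states outward from the fastest pairs. It then follows the drift of the frequencies along those states.

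The contribution of this paper is a proof that needs none of these constructions. It is enough to know that the fastest oscillator waits at least about one delay between firing and hearing a signal, and that the slowest waits at most about one delay. Both facts follow from a single estimate. That estimate adapts the idea behind Ishikawa's theorem on averaged iterations \cite{Ishikawa}, a theorem which has been extended to iterations with errors \cite{BCP} and applied to order-preserving maps \cite{AGNT}. Similar bounds are standard for consensus algorithms \cite{SJ}. We prove everything that we use.

After stating the model and the theorem, we describe one round of firing, prove the estimate, and deduce convergence. We then add two complements on which the proof does not depend: phase locking at fixed frequencies, and examples that explain the hypotheses. We do not revisit the separate bound in the preprint of \cite{N} on the probability of entering the cascading region.

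Following \cite{N}, let $G=(V,E)$ be a finite connected undirected graph with diameter $D\ge1$ and neighborhoods $N(i)$. The phase $\phi_i\in[0,1]$ of oscillator $i$ grows at rate $\omega_i$, where initially $1\le\omega_i\le\Omega<2$. At phase $1$ the oscillator fires and returns to $0$, and its signal reaches its neighbors after a delay $\tau\in(0,\frac14)$. An oscillator that processes a signal is quiescent, ignoring all others, for a time $q>2\tau$. Processing a signal at phase $\phi$ changes the phase to $f(\phi)$ and multiplies the frequency by $1+\epsilon g(\phi)$, where
\[
f(\phi)=\begin{cases}(1-\alpha)\phi,&\phi<B,\\ 1,&\phi\ge B,\end{cases}
\]
and $g$ is zero on $[0,\tau)$, negative on $[\tau,B)$ and nonnegative on $[B,1]$. We allow $0<\alpha<1$ and $B\le\frac12$, which covers the ranges in \cite{N}. A signal arriving exactly at a spontaneous firing may be read at phase $0$ or at phase $1$.

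Ref.~\cite{N} takes for granted that every oscillator processes one signal per round, that this signal inhibits it if it has already fired, and that frequencies drift slowly without stalling. To secure these properties we assume that
\begin{equation}
q\Omega<1,\qquad 2\tau\Omega<B, \label{hyp}
\end{equation}
and that $g$ is \emph{regular}: bounded, and bounded away from zero on compact subsets of $(\tau,B)$. Any bounded $g$ that is continuous on $(\tau,B)$ is regular, and if $q\le\frac12$ and $B\ge4\tau$ then Eq.~(\ref{hyp}) admits all initial frequencies in $[1,2)$. The closing examples show that those properties can fail without these conditions.

Let $t_i^n$ be the time of the $n$th firing of $i$. The first signal of round $n$ reaches $i$ at time $a_i^n$, after a wait $u_i^n$:
\[
a_i^n=\tau+\min_{j\in N(i)}t_j^n,\qquad u_i^n=a_i^n-t_i^n .
\]
Round $n$ is \emph{cascading} if $|t_i^n-t_j^n|\le\tau$ on every edge, and the first signal that each $i$ processes at or after $t_i^n$ arrives at $a_i^n$. This is the finite cascading region of \cite{N}, together with its rule that each oscillator answers its earliest neighbor. Let $T_i^n$ be the free period $1/\omega_i$ just before that signal is processed. The theorem is the following.

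\emph{Assume Eq.~(\ref{hyp}) and let $g$ be regular. For every $\sigma>0$ there are $\epsilon_0,C>0$ such that, if $0<\epsilon\le\epsilon_0$ and round $0$ is cascading, then every round is cascading and}
\begin{equation}
|T_i^n-1|\le\sigma,\qquad |t_i^n-t_j^n|\le\sigma \label{main}
\end{equation}
\emph{for all $i,j\in V$ and all $n\ge C/\epsilon$. The constants are independent of the initial state, and depend on $G$ only through $D$.}

In other words, as $\epsilon\to0$ the whole region converges, on the slow time scale $\epsilon n$, to exact synchrony at frequency $1$. This is the conclusion of \cite{N}.

To prove it, fix any $\rho\in(0,\frac14)$ small enough that the interval $I=[1/\Omega-2\rho,\,1+2\rho]$ satisfies
\begin{equation}
\min I>\max\{q,\ 2\tau/B,\ B\max I\}. \label{room}
\end{equation}
This is possible by Eq.~(\ref{hyp}) and $B\le\frac12<1/\Omega$. For small $\epsilon$, a signal changes a period in $I$ by at most $\eta=4\epsilon\sup|g|$. We often omit the index $n$, marking round $n+1$ by a prime. Subscripts $-$ and $+$ denote the minimum and maximum over all oscillators.

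First, consider one cascading round whose periods lie in $I$. Here $0\le u_i\le2\tau$, so the signal at $a_i$ either coincides with the firing of $i$ or finds it at phase $u_i/T_i<B$. In both cases it leaves the phase at $(1-\alpha)u_i/T_i$. If undisturbed, $i$ would next fire at $s_i=a_i+T_i'[1-(1-\alpha)u_i/T_i]$, and
\begin{equation}
|s_i-t_i-P_i|\le\eta,\quad\text{where } P_i=T_i+\alpha u_i. \label{plan}
\end{equation}
We call $P_i$ the planned period. All signals of this or earlier rounds reach $i$ by $t_i+2\tau<a_i+q$, so none is processed after $a_i$.

We claim that $t_i'\ge t_i+P_--\eta$ for all $i$. Otherwise, take a violator $i$ with the smallest $t_i'$. It fires before $s_i$, so it has received a new signal from a neighbor $j$, which fired earlier and is therefore not a violator. Then $t_i'\ge t_j'+\tau\ge t_j+\tau+P_--\eta\ge t_i+P_--\eta$, a contradiction.

Hence $a_i'-a_i\ge P_--\eta\ge\min I-\eta$, which for small $\epsilon$ exceeds both $q$ and $BT_i'$ by Eq.~(\ref{room}). So $i$ processes its next signal at $a_i'$, and is made to fire then if it has not yet done so. This gives the timing rule of \cite{NF,N},
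\begin{equation}
t_i'=\min\{s_i,a_i'\}. \label{timing}
\end{equation}
In particular $t_i'\le t_j'+\tau$ for all neighbors $i,j$, and the next round is cascading.

The timing rule has two consequences. Every $t_j'-t_j$ lies in $[P_--\eta,P_++\eta]$, and hence so does every $a_i'-a_i$. Moreover $t_i'\le s_i$, with equality if $u_i'>0$. Substituting in $P_i'-P_i=T_i'-T_i+\alpha(a_i'-a_i)-\alpha(t_i'-t_i)$ shows that planned periods are averaged:
\begin{equation}
\begin{aligned}
P_i'&\ge(1-\alpha)P_i+\alpha P_--3\eta,\\
P_i'&\le(1-\alpha)P_i+\alpha P_++3\eta\quad\text{if }u_i'>0.
\end{aligned}\label{avg}
\end{equation}
Also, $t_i+P_i=T_i+\alpha\tau+(1-\alpha)t_i+\alpha\min_{j\in N(i)}t_j$, and the first oscillator to fire in the next round has $t_i'=s_i$. So the two ends of a round obey
\begin{equation}
\begin{aligned}
t_-'&\ge t_-+T_-+\alpha\tau-\eta,\\
t_+'&\le t_++T_++\alpha\tau+\eta.
\end{aligned}\label{ends}
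\end{equation}

The idea is now visible. An oscillator whose planned period is well below $T_-+\alpha\tau$ gains on the front of the round. It cannot do so for long, because $t_+-t_-\le D\tau$. Once it stops, averaging keeps it from returning all the way to the old extreme. The same holds at the back of the round. The following estimate makes this precise.

\emph{Let $z_i^n\le K$ and $0\le h_i^n\le K$ for $i\in V$ and $0\le n\le m$. Suppose that, for some $\xi\ge0$, whenever $z_i'>0$,}
\begin{equation}
z_i'\le(1-\alpha)z_i+\alpha z_++\xi,\quad h_i'\le h_i-z_i+\xi. \label{est}
\end{equation}
\emph{For each $\delta>0$ there are $n_0$ and $\xi_0>0$, depending only on $\alpha$, $K$ and $\delta$, such that $z_+^n\le\delta$ for $n_0\le n\le m$ provided $\xi\le\xi_0$.}

To see this, let $\xi\le\delta/4$ and fix an integer $L>4K/\delta$. If $z_i>\delta/2$ in $L+1$ consecutive rounds, then $h_i$ falls by more than $K$, which is impossible. Thus $y_i=\max\{z_i-\delta/2,0\}$ vanishes at least once in any $L+1$ consecutive rounds. It also satisfies $y_i'\le(1-\alpha)y_i+\alpha y_++\xi$ in every round, so $y_+^{n+k}\le y_+^n+k\xi$. For fixed $i$ and $n$, the gaps
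\[
r_k=y_+^n+k\xi-y_i^{n+k}
\]
therefore obey $r_{k+1}\ge(1-\alpha)r_k$. Some $k\le L$ has $r_k\ge y_+^n$, so $r_L\ge\beta y_+^n$ with $\beta=(1-\alpha)^L$. As $i$ was arbitrary, $y_+^{n+L}\le(1-\beta)y_+^n+L\xi$. Iterating,
\[
y_+^n\le K(1-\beta)^{\lfloor n/L\rfloor}+L\xi/\beta .
\]
This is at most $\delta/2$ for large $n$ and small $\xi$, which proves the estimate.

We apply it twice, with $K=D\tau$ and $\xi=4\eta$, for as long as the periods remain in $I$:
\begin{align*}
z_i&=T_-+\alpha\tau-P_i,& h_i&=t_i-t_-;\\
z_i&=P_i-T_+-\alpha\tau,& h_i&=t_+-t_i.
\end{align*}
In both cases $z_i\le\alpha\tau\le K$. In the second, $z_i'>0$ forces $u_i'>\tau$, so that $t_i'=s_i$ and the second line of Eq.~(\ref{avg}) applies. The first inequality in Eq.~(\ref{est}) then follows from Eq.~(\ref{avg}) and $|T_\pm'-T_\pm|\le\eta$. The second follows from Eqs.~(\ref{plan}), (\ref{timing}) and (\ref{ends}). Taking $\delta=\alpha\tau\rho/4$, we obtain an $n_0$ independent of $\epsilon$ such that, for small $\epsilon$ and $n\ge n_0$,
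\begin{equation}
T_--T_i-\delta\ \le\ \alpha(u_i-\tau)\ \le\ T_+-T_i+\delta. \label{wait}
\end{equation}

We now read off the motion of the frequencies. If $T_i\le\min\{T_-+\delta,1-\rho\}$, then Eq.~(\ref{wait}) gives $u_i\ge\tau(1-\rho/2)$. So $i$ processes its signal at a phase
\[
\frac{u_i}{T_i}\in\left[\tau\,\frac{1-\rho/2}{1-\rho},\ \frac{2\tau}{\min I}\right]\subset(\tau,B).
\]
As $g$ is regular, $T_i'\ge T_i+c\epsilon$ for a constant $c>0$ independent of $\epsilon$. If instead $T_i\ge\max\{T_+-\delta,1+\rho\}$, then $u_i\le\tau(1+\rho/2)$. The signal either fires $i$ or finds it at a phase below $\tau$, so $g\ge0$ and $T_i'\le T_i$. No period moves by more than $\eta$. Hence, once $c\epsilon+\eta\le\delta$,
\begin{equation}
\begin{aligned}
T_-'&\ge\min\{T_-+c\epsilon,\ 1-2\rho\},\\
T_+'&\le\max\{T_+,\ 1+2\rho\}.
\end{aligned}\label{drift}
\end{equation}

Finally, take $\epsilon$ so small that $n_0\eta\le2\rho$. The periods start in $[1/\Omega,1]$, so they lie in $I$ through round $n_0$. By induction, Eq.~(\ref{drift}) keeps them in $I$ afterwards, and all rounds are cascading. It also gives $|T_i^n-1|\le2\rho$ for all $n\ge n_0+1/(c\epsilon)$. In those rounds, Eq.~(\ref{wait}) shows that any two neighbors satisfy
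\[
t_i-t_j\le\tau-u_i\le(4\rho+\delta)/\alpha\le5\rho/\alpha .
\]
Summing along paths and choosing $\rho\le\alpha\sigma/(5D)$ yields Eq.~(\ref{main}). This completes the proof of the theorem.

Although the proof did not need phase locking, the same estimate recovers that result of \cite{N} as well. \emph{If Eq.~(\ref{hyp}) holds, $\epsilon=0$ and round $0$ is cascading, then each $w_i^n=t_i^n-np$ converges, where $p$ is the least pair period,}
\[
p=\min\Big\{T_-+2\alpha\tau,\ \min_{(i,j)\in E}\tfrac12(T_i+T_j)+\alpha\tau\Big\}.
\]
Indeed, Eq.~(\ref{timing}) unwinds to $t_i'=\min_k\{t_k+P_k+\tau d(i,k)\}$, with $d$ the graph distance. By the formula for $t_k+P_k$ above, the map $\Phi:t\mapsto t'-p$ on cascading vectors preserves order and commutes with adding constants. It is therefore nonexpansive in the maximum norm. Also $\Phi(t)\ge t+P_--p$.

The orbit $w^n=\Phi^n(t^0)$ is bounded. For the upper bound, either a fastest oscillator always has $P_i\le p$, or some edge always has $P_i+P_j\le2p$, since $u_i+u_j\le2\tau$. Thus $w_i^n$ or $w_i^n+w_j^n$ is nonincreasing, while $w_+^n-w_-^n\le D\tau$. For the lower bound, consider the firing times $x_i=\min\{\tau,(T_i-T_-)/(2\alpha)\}$. With $j$ the earliest neighbor of $i$, they give
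\[
P_i\ge\tfrac12(T_i+T_-)+\alpha\tau+\alpha x_j\ge p .
\]
So $\Phi(x)\ge x$, and $w^n$ stays above a translate of $x$.

Now apply the estimate with $\xi=0$, $z_i=p-P_i$ and $h_i=w_i+\mathrm{const}$. It gives $\liminf P_-^n\ge p$, so any limit point $w$ of the orbit has $\Phi(w)\ge w$. The iterates $\Phi^k(w)$ are then a bounded nondecreasing sequence of limit points. They converge to a fixed point $w^*$, itself a limit point. Since $\|w^n-w^*\|_\infty$ is nonincreasing, $w^n\to w^*$, as claimed.

Two oscillators suffice to explain the hypotheses. Let $\epsilon$ be small, $t_1^0=0$ and $t_2^0=\tau$. If $2\tau\omega_1\ge B$, oscillator $1$ fires again at $2\tau$. Oscillator $2$ ignores that signal and next fires after $3\tau$, so the cascading region is not invariant. If $q\omega_2>1$, the second signal from $2$ arrives before $2\tau+q$, and $1$ misses a round. Thus, apart from the case of equality $q\Omega=1$, the premises of \cite{N} require Eq.~(\ref{hyp}). The sign conditions on $g$ are also not enough by themselves. If $g(\phi)=\phi^*-\phi$ just above some $\phi^*\in(\tau,\Omega\tau)$, a synchronous pair can stall at frequency $\phi^*/\tau>1$.

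Nor can the limit $\epsilon\to0$ be omitted. Take $g=-1$ on $[\tau,B)$, and let the pair fire together with frequencies $1$ and $1+\kappa$, where $0<\kappa\ll\epsilon$. The first signals multiply both frequencies by $1-\epsilon$ and leave an offset $\Delta=t_1-t_2=O(\kappa)$. While the frequencies stay fixed, $\Delta'=(1-2\alpha)\Delta+T_1-T_2$, so $\Delta$ remains $O(\kappa)$ and signals arrive at phases $(1-\epsilon)\tau+O(\kappa)<\tau$. The frequencies therefore never change again, and $\Delta\to(T_1-T_2)/(2\alpha)\ne0$.

In summary, under Eq.~(\ref{hyp}) and for regular $g$, slow frequency adjustment synchronizes the cascading region for two reasons: inhibition averages the planned periods, and a round of firing has bounded width. Together these control the waits of the fastest and slowest oscillators, and so drive every frequency towards $1$. The topology enters the bounds only through the diameter.

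\end{document}
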